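\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cl}[1]{\mathcal{#1}}
\begin{document}
\title{\LARGE Higher Dimensional Consensus on Expanders:\\ The Speed--Accuracy Tradeoff of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In higher dimensional consensus (HDC), the sensors of an $N$-node network run a linear iteration with constant weights in order to reach prescribed linear combinations of $K$ anchor states. This paper studies the problem of learning the weights, with no restriction on their signs or norms. We measure speed by the settling cost $\sum_{t\geq0}\|\m P^t\|$ of the iteration matrix $\m P$, which charges for both the length and the size of the transient.

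Consider an undirected $k$-regular network whose nontrivial adjacency eigenvalues have modulus at most $\lambda$, where $k/\lambda$ and $k/K$ exceed an absolute constant. We show that every target with rows of norm at most one can be learned, to error $\eta\leq1$ at each sensor, at cost $(k/\eta)^{O(\log N/\log(k/\lambda))}$. For $K\geq3$, we prove a converse, valid for all weights, on networks that are locally trees. The two bounds agree up to a constant in the exponent on large random regular networks and on non-bipartite Ramanujan networks of logarithmic girth. There, for $K\geq3$, fixed $k$ with $k/K$ large, and $\eta\leq k^{-8}$, the worst-case cost is $N^{\Theta(\log(1/\eta)/\log k)}$. In contrast, networks built from cliques that overlap in $K$ sensors have cost at most $N^{O(1)}\eta^{-2}$.
\end{abstract}

\section{Introduction}\label{intro}
This paper determines, on random regular and high-girth Ramanujan networks of large constant degree with at least three anchors, the worst-case tradeoff between speed and accuracy in \emph{higher dimensional consensus} (HDC), up to a constant in the exponent. HDC was introduced by Khan, Kar, and Moura~\cite{hdc} as a common model for leader-following, sensor localization~\cite{diloc}, and the Jacobi iteration. A few nodes, the anchors, hold fixed states. Each remaining node, a sensor, stores one state and repeatedly replaces it by a fixed linear combination of the states in its neighborhood. The learning problem asks for weights under which the sensors converge to $\m W\m u$, where $\m u$ collects the anchor states and $\m W$ is a given target.

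The problem is non-convex. In~\cite{hdc}, it is relaxed by requiring the iteration matrix $\m P$ to be a contraction in a fixed norm, and the resulting Pareto front is shown to be convex and decreasing. This leaves open how much accuracy a given speed can buy in a large network, and what weights outside the relaxation can do. The difficulty is that no sensor is free to forward the anchor states, because each must converge to its own target.

Other known designs do not answer these questions. Convex weights~\cite{diloc} need each target to lie in the convex hull of the neighboring targets. Lateration~\cite{aspnes} needs an ordering in which each sensor has $K$ earlier neighbors, and so needs short cycles. Signed weights that converge to a generic target exist under a connectivity condition~\cite{lin}; see also~\cite{diao,gortler}. They are obtained by diagonal stabilization in the manner of~\cite{fisher}, which introduces one time scale per sensor, and we know of no polynomial bound on their speed.

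We measure speed by the \emph{settling cost}, $T(\m P)=\sum_{t\geq0}\|\m P^t\|$. For a contraction, it is at most the factor $1/(1-\|\m P\|)$ in the utility function of~\cite{hdc}. In general, it is polynomial in the network size $N$ exactly when the settling time and the overshoot both are. For targets with rows of norm at most one, and error $\eta$ at each sensor, we prove two main results.

\textbf{Converse: Locally Tree-Like Networks} Let $K\geq3$ and $\eta\leq1/8$, and suppose that some ball of radius $r$ is a tree without anchors. Then there is a target for which all weights have cost at least $N^{-1/4}(2\eta)^{-(r-1)/4}$. This target merely asks each sensor to follow one of three leaders.

\textbf{Achievability: Expander Networks} Let the network be $k$-regular with nontrivial eigenvalues of modulus at most $\lambda$, and let $k/K$ and $k/\lambda$ exceed an absolute constant. Then every target can be learned at cost $(k/\eta)^{O(h)}$, where $h=\lceil\log N/\log(k/\lambda)\rceil$ is the time that equal-weight averaging takes on the same network. The weights are found by a randomized algorithm with polynomially many arithmetic operations. For fixed degree and accuracy, the cost is polynomial in $N$.

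On random regular and high-girth Ramanujan networks, both $r$ and $h$ are of order $\log_kN$, which gives the law $N^{\Theta(\log(1/\eta)/\log k)}$ for $\eta\leq k^{-8}$. Such topologies are among the best for average-consensus~\cite{kar}. For HDC with three or more anchors, a polynomial budget leaves them with a worst-case error floor that does not vanish as $N$ grows. Networks of overlapping cliques, on which averaging can be slow, have no such floor.

Our design uses several known ideas. Linear dependencies among neighboring targets are the basis of affine rigidity~\cite{gortler} and of alignment matrices~\cite{zha}. We select such dependencies with a determinant potential, as in online row sampling~\cite{cohen}, and then by a peeling argument like that for expander codes~\cite{sipser}. The iteration is of primal--dual type~\cite{arrow}. What allows it to run with one state per node is that a sensor can carry a dual variable, at high gain, on top of its own target.

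\subsection{Organization of the Paper}
Section~\ref{prelim} collects facts on expanders and on the settling cost, and Section~\ref{form} poses the problem. Section~\ref{conv} proves the converse. Sections~\ref{ach}--\ref{checks} give the design. Section~\ref{trade} derives the tradeoff, and Section~\ref{conc} lists what remains open.

\section{Preliminaries}\label{prelim}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $\sigma_{\min}$ for the smallest singular value, $\dagger$ for the pseudoinverse, and $\m e_1,\ldots,\m e_K$ for the unit row vectors of length $K$. A set used as a subscript selects rows.

\subsection{Spectral Graph Theory}
The network is an undirected simple graph $\cl G$ on $N$ nodes, with adjacency matrix $\m A$. The anchors are $\kappa=\{1,\ldots,K\}$, and the other $M=N-K$ nodes form the set $\Omega$ of sensors. The set of neighbors of node $l$ is $\cl K(l)$.

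\begin{definition}[Expander]
The graph $\cl G$ is a $(k,\lambda)$-expander if it is $k$-regular and all eigenvalues of $\m A$, except for one copy of $k$, lie in $[-\lambda,\lambda]$, where $\lambda<k$. Its averaging time is
\begin{equation}
h=\left\lceil\frac{\log N}{\log(k/\lambda)}\right\rceil.
\end{equation}
\end{definition}
After $h$ steps, the averaging iteration $\m A/k$ has reduced any disagreement by a factor of $N$. Every graph with an edge has $\lambda\geq1$, so $N\leq k^h$. We use the following standard form of the mixing lemma~\cite{alon}.

\begin{lem}\label{mix}
Let $\cl X$ be a set of nodes of a $(k,\lambda)$-expander, and let $\beta>0$.

(i) If $|\cl X|\geq N/12$, then at most $12(\lambda/k)^2N$ nodes have no neighbor in $\cl X$.

(ii) If $|\cl X|\leq\beta N/2$, then at most $(2\lambda/(\beta k))^2|\cl X|$ nodes have $\beta k$ or more neighbors in $\cl X$.
\end{lem}
\begin{IEEEproof}
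Applying $\m A$ to the centered indicator vector of $\cl X$ gives
\[
\sum_l\left(|\cl K(l)\cap\cl X|-\frac{k|\cl X|}{N}\right)^2\leq\lambda^2|\cl X|.
\]
A node counted in (i) contributes $(k|\cl X|/N)^2$ to the sum. A node counted in (ii) contributes at least $(\beta k/2)^2$.
\end{IEEEproof}

\subsection{Settling Cost}
\begin{definition}[Settling cost]
The settling cost of a square matrix $\m P$ is $T(\m P)=\sum_{t\geq0}\|\m P^t\|$.
\end{definition}
It is finite exactly when the spectral radius of $\m P$ is less than one.

\begin{lem}\label{cost}
Let $T=T(\m P)$ be finite.

(i) Each of $\|\m P^t\|$, $\|\m I-\m P\|$, and $\|(\m I-\m P)^{-1}\|$ is at most $T$, and $\|\m P^{t_0}\|\leq1/2$ for some $t_0\leq2T$.

(ii) If $\|\m P^t\|\leq\Gamma$ for all $t$ and $\|\m P^{t_0}\|\leq1/2$, then $T\leq2t_0\Gamma$.

(iii) If $\|\m E\|\leq1/(2T)$, then $T(\m P+\m E)\leq2T$.
\end{lem}
\begin{IEEEproof}
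The norm bounds in (i) follow from the triangle inequality and the Neumann series. If the terms with $0\leq t\leq2T$ all exceeded $1/2$, their sum would exceed $T$. For (ii), we sum the bounds $\|\m P^t\|\leq\Gamma2^{-\lfloor t/t_0\rfloor}$. For (iii), we expand all powers of $\m P+\m E$. The products with exactly $n$ factors $\m E$ have total norm at most $T^{n+1}\|\m E\|^n\leq2^{-n}T$.
\end{IEEEproof}
The settling cost also measures robustness. A disturbance of norm at most $\delta$ at every step moves the state by at most $T\delta$.

\section{Problem Formulation}\label{form}
HDC treats the components of a vector state separately, so we take the states to be scalars. With $\m u\in\mathbb R^K$ the anchor states and $\m x_\Omega(t)\in\mathbb R^M$ the sensor states, the iteration is
\begin{equation}\label{hdc}
\m x_\Omega(t+1)=\m P\m x_\Omega(t)+\m B\m u.
\end{equation}
A real pair $(\m B,\m P)$ is \emph{admissible} if each sensor gives nonzero weight only to itself and its neighbors. When $T(\m P)<\infty$, the iteration converges to $(\m I-\m P)^{-1}\m B\m u$ from every initial state.

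A \emph{target} is a matrix $\m W\in\mathbb R^{M\times K}$ whose rows $\m w_l$, $l\in\Omega$, have norm at most one. The \emph{error} of $(\m B,\m P)$ is the largest norm of a row of $(\m I-\m P)^{-1}\m B-\m W$. This is the worst steady-state error of a sensor over all $\m u$ with $\|\m u\|\leq1$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{{\it Learning Problem:} Given the network $\cl G$ with its anchors, a target $\m W$, and $0<\eta\leq1$, find
\[
\tau(\cl G,\m W,\eta)=\inf\{T(\m P):(\m B,\m P)\mbox{ is admissible and has error at most }\eta\}.
\]}}
\end{center}
The worst-case cost of the network is $\tau(\cl G,\eta)=\sup_{\m W}\tau(\cl G,\m W,\eta)$. No genericity is assumed of the target.

\section{Converse: Locally Tree-Like Networks}\label{conv}
A sensor cannot react to an error that, within its neighborhood, looks like the correct response to some anchor state. We construct an error that has this property throughout a ball and is very small at its boundary.

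\begin{theorem}\label{lower}
Let $K\geq3$ and $r\geq1$. Suppose that the nodes within distance $r$ of some node $o$ are all sensors and induce a tree. Then there is a target $\m W$, with all rows in $\{\m e_1,\m e_2,\m e_3\}$, such that
\begin{equation}\label{lowereq}
\tau(\cl G,\m W,\eta)\geq N^{-1/4}(2\eta)^{-(r-1)/4},\qquad0<\eta\leq1/8.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $d(l)$ be the distance from $o$ to $l$, and let $\m b_d=\m e_{1+(d\bmod3)}$. Put $\m w_l=\m b_{d(l)}$ in the ball and $\m w_l=\m e_1$ elsewhere. Consider an admissible pair with finite cost and error at most $\eta$. Let $\m v_l$ be the rows of $\m V_\Omega=(\m I-\m P)^{-1}\m B$.

Working outward from $o$, we define $\m x\in\mathbb R^M$, zero outside the ball, and vectors $\m a_l\in\mathbb R^K$ for $d(l)<r$, so that
\begin{equation}\label{ind}
x_o=1,\qquad|x_j|\leq(2\eta)^{d(j)/2},\qquad x_j=\m v_j\m a_l\quad\mbox{for }j\in\cl K(l)\cup\{l\}.
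\end{equation}
At the root, take $\m a_o=\m b_0^T/(\m v_o\m b_0^T)$, which has norm at most $2$. For a child $j$ of $o$, set $x_j=\m v_j\m a_o$. Since $\m w_j\m a_o=0$, we have $|x_j|\leq2\eta\leq(2\eta)^{1/2}$.

Now let $l$ have depth $d$, $1\leq d<r$, and parent $i$. Choose $\m a_l$ in the span of $\m b_{d-1}^T$ and $\m b_d^T$ so that $\m v_i\m a_l=x_i$ and $\m v_l\m a_l=x_l$. The matrix of this $2\times2$ system is within $\sqrt2\eta$ of the identity. Hence,
\[
\|\m a_l\|\leq\frac{\sqrt{1+2\eta}}{1-\sqrt2\eta}(2\eta)^{(d-1)/2}\leq2(2\eta)^{(d-1)/2}.
\]
Every neighbor $j\neq i$ of $l$ is a child of $l$ and of no other node, so we may set $x_j=\m v_j\m a_l$. Since $\m w_j\m a_l=\m b_{d+1}\m a_l=0$, we get $|x_j|\leq\eta\|\m a_l\|\leq(2\eta)^{(d+1)/2}$. This proves~\eqref{ind}.

If $d(l)<r$, then $l$ has no anchor as a neighbor, and row $l$ of $\m B=(\m I-\m P)\m V_\Omega$ is zero. By~\eqref{ind}, entry $l$ of $(\m I-\m P)\m x$ is this row times $\m a_l$, so it vanishes. All other rows of $\m I-\m P$ involve only nodes at distance at least $r-1$ from $o$. The part of $\m x$ on those nodes has norm at most $\sqrt N(2\eta)^{(r-1)/2}$. Therefore,
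\[
1\leq\|\m x\|\leq\|(\m I-\m P)^{-1}\|\,\|\m I-\m P\|\,\sqrt N(2\eta)^{(r-1)/2}.
\]
By Lemma~\ref{cost}(i), both matrix norms are at most $T(\m P)$, which gives~\eqref{lowereq}.
\end{IEEEproof}

The proof bounds the condition number of $\m I-\m P$ from below. It applies whatever the spectral radius is, so weights with a small spectral radius pay the same cost in overshoot.

The same target shows that the relaxation of~\cite{hdc} can fail outright in the maximum row-sum norm. Suppose that $\m P$ has norm less than one in this sense. Then $\sum_{j\neq o}|p_{oj}|<1-p_{oo}$. The first coordinate of $(1-p_{oo})\m v_o=\sum_{j\neq o}p_{oj}\m v_j$ then gives $1-\eta\leq\eta$. Thus, the error is at least $1/2$, however slow the iteration is allowed to be.

\section{Achievability: Learning on Expander Networks}\label{ach}
The following theorem is the main result of the paper.

\begin{theorem}\label{upper}
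There is an absolute constant $C_0$ with the following property. Let $\cl G$ be a $(k,\lambda)$-expander with any $K\geq1$ nodes as anchors, and let $k\geq C_0\max(K,\lambda)$. For every target $\m W$ and every $0<\eta\leq1$, there is an admissible pair with error at most $\eta$ and
\begin{equation}
\max\{T(\m P),\|\m B\|\}\leq(k/\eta)^{335h}.
\end{equation}
A randomized algorithm finds such a pair, with probability at least $1/2$, in $N^{O(1)}$ arithmetic operations.
\end{theorem}

We complete the proof in Section~\ref{pf}, and we do not optimize the constants. Until then, the hypotheses of Theorem~\ref{upper} are in force, with $C_0$ sufficiently large. We set
\begin{equation}
p=1/300,\qquad\zeta=k/\eta,
\end{equation}
so that $\zeta\geq C_0$ and $N\leq\zeta^h$.

The design produces a matrix $\m V\in\mathbb R^{N\times K}$ and makes the network converge exactly to $\m V\m u$. Its rows satisfy $\m v_c=\m e_c$ at each anchor $c$ and $\|\m v_l-\m w_l\|\leq\eta$ at each sensor $l$. In particular, all rows have norm at most $2$.

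\subsection{Seeds and local fits}
We first select a sparse set of sensors from whose steady states every node can recover $\m u$.

\begin{lem}\label{seeds}
The sensors can be divided into \emph{seeds}, \emph{reserve} nodes, and \emph{pool} nodes, and each seed $l$ can be given a row $\m v_l$ with $\|\m v_l-\m w_l\|\leq\eta$, so that the following holds at every node $l$. Here $\cl S$ is the set of seeds and $\cl S_l=\cl K(l)\cap\cl S$.

(a) We have $pk/2\leq|\cl S_l|\leq2pk$. Also, $l$ has at least $k/3$ reserve neighbors and at least $k/3$ pool neighbors.

(b) For every $\cl Z\subseteq\cl S_l$ with $|\cl Z|\geq pk/4$, the matrix $\m V_{\cl Z}$ has rank $K$ and $\|\m V_{\cl Z}^\dagger\|\leq\zeta^5$.
\end{lem}
The proof is in Appendix~\ref{appseed}. Summing (a) over all nodes shows that $|\cl S|\leq2pN$ and that there are at least $N/3$ pool nodes.

For $\m x\in\mathbb R^N$, the \emph{local fit} at node $l$ is
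\begin{equation}\label{fit}
\m a_l(\m x)=\m V_{\cl S_l}^\dagger\m x_{\cl S_l}\in\mathbb R^K.
\end{equation}
This linear map has norm at most $\zeta^5$, and $\m a_l(\m V\m u)=\m u$.

\subsection{Check systems}
Once the seeds are correct, the local fits give every other sensor its value. To correct the seeds, we let other sensors test the consistency of their neighbors.

\begin{definition}[Check system]
A check system consists of the following.

(i) A partition of the sensors into a \emph{slow} set $\cl L\supseteq\cl S$ and a \emph{fast} set $\cl F$.

(ii) A completion of the seed rows to a matrix $\m V$ as above, with $\m v_f=\m w_f$ for $f\in\cl F$.

(iii) For each $f\in\cl F$, a \emph{check}. This is a row vector $\m r_f=\{r_{fl}\}\in\mathbb R^{1\times N}$, possibly zero, that satisfies $\m r_f\m V=\m 0$ and is supported on $\cl K(f)\cap(\cl L\cup\kappa)$.
\end{definition}
We write $\overline{\m R}$ for the matrix with rows $\m r_f$, and $\m R$ for its restriction to the columns in $\cl L$.

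\subsection{From checks to weights}
We would like the slow sensors to run gradient descent on $\|\overline{\m R}\m x\|^2$. For this, they must learn the value $\m r_f\m x$ from the single state of $f$. Given a gain $\gamma\geq1$, consider the iteration
\begin{align}
x_f(t+1)&=\m v_f\m a_f(\m x(t))+\gamma\,\m r_f\m x(t),&&f\in\cl F,\label{fast}\\
x_l(t+1)&=x_l(t)-\frac1\gamma\sum_{f\in\cl F}r_{fl}\left[x_f(t)-\m v_f\m a_l(\m x(t))\right],&&l\in\cl L,\label{slow}
\end{align}
where $\m x_\kappa(t)=\m u$. The graph is undirected, so $r_{fl}\neq0$ implies that $l$ can read $f$. Hence, this is an admissible HDC iteration.

\begin{lem}\label{real}
Suppose that $\|\overline{\m R}\|\leq1/2$ and that $\|\m R\m y\|\geq\mu\|\m y\|$ for all $\m y$, where $\mu>0$. With $\gamma=6N\zeta^5\mu^{-4}$, the iteration~\eqref{fast}--\eqref{slow} converges to $\m V\m u$, and
\begin{equation}
T(\m P)\leq36N\zeta^5\mu^{-8},\qquad\|\m B\|\leq\gamma/2.
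\end{equation}
\end{lem}
\begin{IEEEproof}
At $\m x=\m V\m u$, all local fits equal $\m u$ and all checks vanish. Thus, $\m V\m u$ is a fixed point. The anchors enter only through $\gamma\overline{\m R}$, which gives the bound on $\m B$.

List the slow sensors first, and let $\m\Lambda=\mathrm{diag}(\m I,\gamma\m I)$. Then
\begin{equation}
\m\Lambda^{-1}\m P\m\Lambda=\m P_0+\frac1\gamma\m E,\qquad
\m P_0=\begin{bmatrix}\m I&-\m R^T\\\m R&\m 0\end{bmatrix}.
\end{equation}
Row $f$ of $\m E$ is the functional $\m v_f\m a_f$, and row $l$ is $(\sum_fr_{fl}\m v_f)\m a_l$. Each has norm at most $\sqrt N\zeta^5$, so $\|\m E\|\leq N\zeta^5$.

By the singular value decomposition of $\m R$, the matrix $\m P_0$ is orthogonally similar to the direct sum of a zero block and blocks
\[
\begin{bmatrix}1&-s\\s&0\end{bmatrix},\qquad\mu\leq s\leq1/2.
\]
The eigenvalues of such a block are $(1\pm\sqrt{1-4s^2})/2$, and they lie in $[0,1-\mu^2]$. The off-diagonal entry of its Schur form has modulus at most $2$. Consequently,
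\[
T(\m P_0)\leq\sum_{t\geq0}\left[(1-\mu^2)^t+2t(1-\mu^2)^{t-1}\right]=\mu^{-2}+2\mu^{-4}\leq3\mu^{-4}.
\]
Our choice of $\gamma$ gives $\|\m E\|/\gamma\leq\mu^4/6$, so Lemma~\ref{cost}(iii) yields $T(\m P_0+\m E/\gamma)\leq6\mu^{-4}$. Undoing the similarity multiplies this bound by at most $\gamma$. Since the cost is finite, the iteration converges to the fixed point.
\end{IEEEproof}

The lemma reduces the design to a static question. It remains to find a check system for which $\m R$ has full column rank and is well conditioned.

\section{Check Systems: Construction on Expanders}\label{checks}
Every nonzero check in our construction has the form
\begin{equation}\label{form1}
\m r_f\m x=x_j-\m v_j\m V_{\cl Z}^\dagger\m x_{\cl Z},\qquad j\in\cl K(f),\quad\cl Z\subseteq\cl S_f,\quad|\cl Z|\geq pk/4.
\end{equation}
We then say that $f$ \emph{checks $j$ against} $\cl Z$. By Lemma~\ref{seeds}(b), $\m r_f\m V=\m 0$ and $\|\m r_f\|\leq3\zeta^5$.

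There are two stages. The first uses pool nodes to make most seeds agree with one common anchor state. The second uses reserve nodes to extend the agreement to the other seeds and to the anchors.

\subsection{First stage: Greedy selection}
Set
\begin{equation}\label{theta}
D=\zeta^{17h},\qquad\theta=1/(4D^4).
\end{equation}
We maintain a positive definite $|\cl S|\times|\cl S|$ matrix $\m Q$, initially $\theta\m I$. A linear functional $\phi$ of $\m x_{\cl S}$, viewed as a row vector, is \emph{loose} if $\phi\m Q^{-1}\phi^T>\theta^{-1/2}$. At the start, all pool nodes are unused. We make the following moves, in any order, for as long as one is available.

\begin{itemize}
\item {\it Single move:} Take an unused pool node $f$ and a seed $j\in\cl S_f$ such that $\phi(\m x)=x_j-\m v_j\m a_f(\m x)$ is loose. Let $f$ check $j$ against $\cl S_f$, and mark $f$ as used.

\item {\it Path move:} Take distinct unused pool nodes $f,j,f'$ with $f,f'\in\cl K(j)$, and a row $\m v\in\{\m w_j\pm\eta\m e_c:c\in\kappa\}$, such that $\phi(\m x)=\m v[\m a_f(\m x)-\m a_{f'}(\m x)]$ is loose. Declare $j$ slow and set $\m v_j=\m v$. Let $f$ check $j$ against $\cl S_f$, and let $f'$ check $j$ against $\cl S_{f'}$. Mark all three nodes as used.
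\end{itemize}

After each move, we replace $\m Q$ by $\m Q+\phi^T\phi$. In a single move, $\phi=\m r_f$. In a path move, $\phi=\m r_{f'}-\m r_f$. The slow set $\cl L$ consists of the seeds and the middle nodes of the path moves. All other sensors are fast.

Let $\cl U$ be the set of pool nodes left unused. Call two nodes of $\cl U$ \emph{linked} if they have a common neighbor in $\cl U$.

\begin{lem}\label{giant}
We have $|\cl U|\geq N/4$. The graph of linked pairs has a connected component $\cl U_0$ with $|\cl U_0|\geq N/12$.
\end{lem}
\begin{IEEEproof}
There are at most $N$ moves, and each has $\|\phi\|\leq4\zeta^5$. Hence, $\|\m Q\|\leq1+16N\zeta^{10}\leq1/\theta$ at all times, and $\det\m Q$ grows by a factor of at most $\theta^{-2|\cl S|}$ in total. Each move multiplies $\det\m Q$ by $1+\phi\m Q^{-1}\phi^T>\theta^{-1/2}$. So there are at most $4|\cl S|$ moves. They use at most $12|\cl S|\leq24pN\leq N/12$ pool nodes, which proves the first claim.

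Suppose that every component has fewer than $|\cl U|/3$ nodes. Then the components can be grouped into two sets, each with at least $|\cl U|/3\geq N/12$ nodes. By Lemma~\ref{mix}(i), all but $24(\lambda/k)^2N<N/4$ nodes have a neighbor in both sets. One of these nodes lies in $\cl U$, and it links the two sets. This is a contradiction.
\end{IEEEproof}

The moves therefore run out while most pool nodes are still unused. At that point, no test that the unused nodes could make is loose. Each such test is controlled by the checks already chosen, although no sensor performs it.

\subsection{Second stage: Peeling}
Let $\cl X_0$ consist of the anchors and of the seeds with no neighbor in $\cl U_0$. For $t\geq0$, define
\begin{equation}
\cl Y_t=\{l:|\cl K(l)\cap\cl X_t|\geq pk/4\},\qquad
\cl X_{t+1}=\{j\in\cl X_t:|\cl K(j)\cap\cl Y_t|\geq k/6\}.
\end{equation}

\begin{lem}\label{peel}
The set $\cl X_h$ is empty. Moreover, there are distinct reserve nodes $f(j)\in\cl K(j)$, for $j\in\cl X_0$, such that
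\begin{equation}\label{peeleq}
|\cl S_{f(j)}\setminus\cl X_t|\geq pk/4\qquad\mbox{whenever }j\in\cl X_t\setminus\cl X_{t+1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $K\leq k/C_0\leq N/C_0$. By Lemma~\ref{mix}(i),
\[
|\cl X_t|\leq|\cl X_0|\leq K+12(\lambda/k)^2N\leq pN/8.
\]
Applying Lemma~\ref{mix}(ii) with $\beta=p/4$, and then with $\beta=1/6$, gives
\[
|\cl Y_t|\leq\left(\frac{8\lambda}{pk}\right)^2|\cl X_t|\leq|\cl X_t|,\qquad
|\cl X_{t+1}|\leq\left(\frac{12\lambda}{k}\right)^2|\cl Y_t|\leq\frac\lambda k|\cl X_t|.
\]
Thus, $|\cl X_h|<(\lambda/k)^hN\leq1$.

For $j\in\cl X_t\setminus\cl X_{t+1}$, list the reserve neighbors of $j$ outside $\cl Y_t$. By Lemma~\ref{seeds}(a), the list has at least $k/3-k/6=k/6$ members, and each member has at least $pk/2-pk/4$ seed neighbors outside $\cl X_t$. A reserve node appears on at most $2pk+K\leq k/6$ lists. Any $n$ lists therefore contain at least $n$ different nodes, and Hall's theorem provides distinct representatives $f(j)$.
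\end{IEEEproof}

For $j\in\cl X_t\setminus\cl X_{t+1}$, we let $f(j)$ check $j$ against $\cl S_{f(j)}\setminus\cl X_t$. Fast sensors that have received no check get $\m r_f=\m 0$. This completes the check system.

\subsection{Conditioning of the check system}
\begin{lem}\label{cond}
Every $\m x\in\mathbb R^N$ supported on $\cl L$ satisfies $\|\m x\|\leq3D^2\|\overline{\m R}\m x\|$.
\end{lem}
\begin{IEEEproof}
Define $\nu\geq0$ by
\begin{equation}\label{nu}
\nu^2=\theta^{1/2}\|\m x\|^2+2\theta^{-1/2}\|\overline{\m R}\m x\|^2.
\end{equation}
Then $|\m r_f\m x|\leq\nu$ for every check.

Let $\m Q$ be the matrix at the end of the first stage. Different moves use different checks, so
\[
\m x_{\cl S}^T\m Q\m x_{\cl S}\leq\theta\|\m x\|^2+2\|\overline{\m R}\m x\|^2.
\]
If $\phi$ is not loose, the Cauchy--Schwarz inequality gives $\phi(\m x)^2\leq(\phi\m Q^{-1}\phi^T)(\m x_{\cl S}^T\m Q\m x_{\cl S})\leq\nu^2$. Since no single move is available,
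\begin{equation}\label{one}
|x_j-\m v_j\m a_f(\m x)|\leq\nu,\qquad f\in\cl U,\quad j\in\cl S_f.
\end{equation}
Let $f$ and $f'$ be linked through $j$. Since no path move is available, $|(\m w_j\pm\eta\m e_c)[\m a_f(\m x)-\m a_{f'}(\m x)]|\leq\nu$ for every $c$ and both signs. Taking the difference of the two signs bounds each coordinate of $\m a_f(\m x)-\m a_{f'}(\m x)$ by $\nu/\eta$. Hence,
\begin{equation}\label{two}
\|\m a_f(\m x)-\m a_{f'}(\m x)\|\leq\sqrt K\,\nu/\eta\leq\zeta\nu.
\end{equation}

Fix $f_0\in\cl U_0$. Put $\m a=\m a_{f_0}(\m x)$ and $\m z=\m x-\m V\m a$. We claim that
\begin{equation}\label{claim}
|z_j|\leq Z_t\triangleq3N\zeta^{1+6t}\nu,\qquad j\in(\cl S\cup\kappa)\setminus\cl X_t.
\end{equation}
For $t=0$, such a node $j$ is a seed with a neighbor $f\in\cl U_0$. A chain of at most $N$ links joins $f$ to $f_0$. By~\eqref{one} and~\eqref{two}, $|z_j|\leq\nu+2N\zeta\nu\leq Z_0$.

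For the induction step, note that $\m r_f\m z=\m r_f\m x$ because $\m r_f\m V=\m 0$. Suppose that $f$ checks $j$ against a set on which $|z_i|\leq Z_t$. Then~\eqref{form1} gives
\begin{equation}\label{step}
|z_j|\leq\nu+2\zeta^5\sqrt k\,Z_t\leq\zeta^6Z_t=Z_{t+1}.
\end{equation}
The second stage provides such a check for every $j\in\cl X_t\setminus\cl X_{t+1}$. This proves~\eqref{claim}.

By Lemma~\ref{peel}, $|z_j|\leq Z_h$ at all seeds and anchors. Every other slow sensor is checked against seeds, so~\eqref{step} gives $|z_j|\leq\zeta^6Z_h$ on all of $\cl L$. At an anchor $c$, we have $x_c=0$ and $z_c=-a_c$. Thus, $\|\m a\|\leq\sqrt KZ_h$, and $|x_j|\leq(\zeta^6+2\sqrt K)Z_h\leq\zeta^7Z_h$ on $\cl L$. Using $N\leq\zeta^h$ and $h\geq1$, we obtain
\[
\|\m x\|\leq3N^{3/2}\zeta^{8+6h}\nu\leq\zeta^{17h}\nu=D\nu.
\]
Finally,~\eqref{theta} and~\eqref{nu} turn this into
\[
\|\m x\|^2\leq\tfrac12\|\m x\|^2+4D^4\|\overline{\m R}\m x\|^2,
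\]
and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{upper}}\label{pf}
\begin{IEEEproof}
Divide every check by $6\sqrt N\zeta^5$. Then $\|\overline{\m R}\|\leq1/2$. By Lemma~\ref{cond}, $\m R$ has full column rank and
\[
\sigma_{\min}(\m R)\geq\frac1{18\sqrt N\zeta^5D^2}\geq\zeta^{-41h}.
\]
We apply Lemma~\ref{real} with $\mu=\zeta^{-41h}$. The resulting pair converges to $\m V\m u$, so its error is at most $\eta$. Both $T(\m P)$ and $\|\m B\|$ are at most $36N\zeta^{5+328h}\leq\zeta^{335h}$.

Only Lemma~\ref{seeds} uses randomness, and its algorithm is given in Appendix~\ref{appseed}. The first stage makes at most $N$ moves. Each move is found among $O(KNk^2)$ candidates by solving linear systems. The second stage needs only connected components, neighbor counts, and one bipartite matching. The total number of operations is polynomial in $N$.
\end{IEEEproof}

\section{The Speed--Accuracy Tradeoff}\label{trade}
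We now combine the two bounds and compare the result with networks of a different geometry.

\subsection{Random Regular and Ramanujan Networks}
\begin{theorem}\label{law}
There is an absolute constant $C_1$ with the following property. Fix $K\geq3$ and $k\geq C_1K$. Let $\cl G$ be a uniformly random $k$-regular graph on $N$ nodes. With probability tending to one as $N\to\infty$, for every choice of the $K$ anchors and every $0<\eta\leq k^{-8}$,
\begin{equation}\label{laweq}
\frac1{80}\cdot\frac{\log(1/\eta)}{\log k}\;\leq\;\frac{\log\tau(\cl G,\eta)}{\log N}\;\leq\;1508\cdot\frac{\log(1/\eta)}{\log k}.
\end{equation}
For all sufficiently large $N$, the same holds for every $(k,3\sqrt k)$-expander of girth at least $\frac23\log_kN$. This includes the non-bipartite Ramanujan graphs of~\cite{lps}.
\end{theorem}
\begin{IEEEproof}
Let $r=\lfloor\frac14\log_kN\rfloor$, and let $L=\log N\log(1/\eta)/\log k$.

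By Appendix~\ref{appstd}, the random graph is a $(k,3\sqrt k)$-expander with probability tending to one. So in both cases, Theorem~\ref{upper} applies when $C_1$ is large. We have $k/\lambda\geq k^{1/3}$, and hence $h\leq4\log_kN$. Also, $\log(k/\eta)\leq\frac98\log(1/\eta)$. This gives $\log\tau\leq335\cdot4\cdot\frac98L\leq1508L$.

For the lower bound, note that a ball of radius $r$ either induces a tree or contains a cycle of length at most $2r+1$. Under the girth assumption, there is no such cycle for large $N$. In the random graph, the expected number of nodes within distance $r$ of such a cycle is $O(rk^{3r+2})=o(N)$, by Appendix~\ref{appstd}. By Markov's inequality, with probability tending to one, at least $N/2$ of the balls induce trees. For any choice of anchors, at most $Kk^{r+1}=o(N)$ balls contain an anchor. Thus, Theorem~\ref{lower} applies in both cases.

For large $N$, we have $r-1\geq\frac15\log_kN$. Moreover, $\log(1/(2\eta))\geq\frac78\log(1/\eta)$ and $\log N\leq L/8$. Therefore,
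\[
\log\tau\geq\frac{r-1}4\log\frac1{2\eta}-\frac14\log N\geq\frac{7L}{160}-\frac L{32}=\frac L{80}.
\]
\end{IEEEproof}

Theorem~\ref{law} locates the worst-case Pareto front of these networks. With a budget $T(\m P)\leq N^b$, for $b$ above an absolute constant, the smallest error that can be guaranteed for all targets is $k^{-\Theta(b)}$. This does not decrease with $N$. Guaranteeing an error of $1/N$ costs $N^{\Theta(\log N/\log k)}$.

\subsection{Geometric Networks}
Call a network \emph{chained} if its nodes are covered by cliques $\cl C_1,\ldots,\cl C_q$, $q\leq N$, and each clique after the first shares at least $K$ sensors with some earlier one. For example, let a square region be tiled by cells that each contain at least $K$ sensors, and let any two nodes in the same or adjacent cells communicate. The unions of adjacent cells along a spanning tree are then suitable cliques. The following bound comes from the alignment matrix construction of~\cite{zha,gortler}.

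\begin{proposition}\label{geo}
On a chained network, for every target and every $0<\eta\leq1$, there is an admissible pair with error at most $\eta$, $\m P$ symmetric, and $T(\m P)\leq196N^{13}\eta^{-2}$.
\end{proposition}
\begin{IEEEproof}
For each clique after the first, select $K$ sensors that it shares with an earlier clique. Draw all sensor rows of $\m V$ independently as in Lemma~\ref{small} of Appendix~\ref{appstd}. In a selected $K\times K$ submatrix, a given row is within distance $t$ of the span of the other rows with probability at most $tK/\eta$. Take $t=\eta/(2K^2N)$. With probability at least $1/2$, this happens for no row of any selected submatrix. Each selected submatrix then has $\sigma_{\min}\geq t/\sqrt K\geq\sigma\triangleq\eta/(2N^4)$.

Let $\m\Pi_i$ be the orthogonal projector in $\mathbb R^{\cl C_i}$ onto the orthogonal complement of the column space of $\m V_{\cl C_i}$, padded with zeros. Let $\m H=\frac1q\sum_i\m\Pi_i$, and let $[\m B~|~\m P]$ be the sensor rows of $\m I-\m H$. This pair is admissible. Also, $\m H\m V=\m 0$ and $\m 0\preceq\m H\preceq\m I$.

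Let $\m x$ vanish on the anchors, and put $\nu^2=q\,\m x^T\m H\m x$. For each $i$, there is $\m a_i$ with $\|\m x_{\cl C_i}-\m V_{\cl C_i}\m a_i\|\leq\nu$. Across a selected overlap, these vectors differ by at most $2\nu/\sigma$, so any two differ by at most $2N\nu/\sigma$. For each anchor $c$, some $\m a_i$ has $c$th coordinate of modulus at most $\nu$. It follows that $\|\m a_i\|\leq3N\sqrt K\nu/\sigma$ for all $i$, and that $|x_l|\leq7N\sqrt K\nu/\sigma$ for all $l$. Thus, $\m x^T\m H\m x\geq\sigma^2\|\m x\|^2/(49N^5)$, and
\[
T(\m P)=\frac1{1-\|\m P\|}\leq\frac{49N^5}{\sigma^2}=\frac{196N^{13}}{\eta^2}.
\]
\end{IEEEproof}

At error $1/N$, chained networks therefore have polynomial cost, while the networks of Theorem~\ref{law} do not. So the topologies on which averaging is fastest are not the best ones for accurate HDC with three or more anchors.

\section{Conclusions}\label{conc}
We study the HDC learning problem with unrestricted real weights, using the settling cost as the measure of speed. On regular expanders with $k\geq C_0\max(K,\lambda)$, every target with rows of norm at most one can be learned to error $\eta$ at cost $(k/\eta)^{O(h)}$. With three or more anchors, an anchor-free tree ball of radius $r$ forces an exponent of order $r$ in $1/\eta$. On random regular and high-girth Ramanujan networks, these bounds determine the worst-case tradeoff up to a constant in the exponent.

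Several questions remain open. The constants in~\eqref{laweq} are far apart, so the design establishes a scaling law and is not practical as it stands. The converse does not cover two anchors. We do not know whether high vertex connectivity can replace expansion in Theorem~\ref{upper}. Finally, the settling cost combines time and overshoot, and we do not determine how far one can be exchanged for the other.

\appendices
\section{Standard Results}\label{appstd}
{\it Local lemma.} Suppose that each of finitely many events is determined by some of a family of independent variables, has probability at most $\pi$, and shares variables with at most $d$ other events. If $e\pi(d+1)\leq1$, then some outcome avoids all the events~\cite{alon}. Repeatedly resampling the variables of an event that occurs finds such an outcome. The expected number of resamplings is at most the number of events~\cite{moser}.

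{\it Regular graphs.} Fix $k\geq3$. With probability tending to one, all nontrivial eigenvalues of a uniformly random $k$-regular graph have modulus at most $2\sqrt{k-1}+1$~\cite{friedman}. For $\ell\leq\log N$, its expected number of cycles of length $\ell$ is $O(k^\ell)$, by the first-moment count in the configuration model~\cite{wormald}. The non-bipartite graphs of~\cite{lps} have $\lambda\leq2\sqrt{k-1}$ and girth at least $\frac23\log_{k-1}N$.

\begin{lem}\label{small}
Let $\m v$ be uniform on the cube $\m w+[-\eta/\sqrt K,\eta/\sqrt K]^K$. Then $\|\m v-\m w\|\leq\eta$, and $\Pr(|\m v\m a|\leq t)\leq tK/\eta$ for every unit vector $\m a$ and every $t>0$.
\end{lem}
\begin{IEEEproof}
The first claim is immediate. Some coordinate of $\m a$ has modulus at least $1/\sqrt K$. Given the other coordinates of $\m v$, the product $\m v\m a$ is uniform on an interval of length at least $2\eta/K$.
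\end{IEEEproof}

\section{Choice of the Seeds}\label{appseed}
\begin{IEEEproof}[Proof of Lemma~\ref{seeds}]
Each sensor independently becomes a seed with probability $p$, a reserve node with probability $1/2$, and a pool node otherwise. Each sensor $j$ also draws an independent row $\m v_j$ around $\m w_j$, as in Lemma~\ref{small}. Only the seeds keep these rows.

Fix a node $l$. It has between $0.99k$ and $k$ sensor neighbors. By Chernoff's bound, (a) fails at $l$ with probability at most $4e^{-ck}$, for an absolute constant $c>0$.

For (b), let $n=\lceil pk/4\rceil\geq2K$ and $\sigma=\zeta^{-5}$. Fix a $\sigma$-net of the unit sphere in $\mathbb R^K$ with at most $(3/\sigma)^K$ points. The rows have norm at most $2$. If (b) fails at $l$, there are therefore $n$ sensor neighbors $j$ of $l$ and a net point $\m a$ with $|\m v_j\m a|\leq3\sigma$ for all of them. By Lemma~\ref{small}, this has probability at most
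\[
k^n\left(\frac3\sigma\right)^{n/2}\left(\frac{3\sigma K}\eta\right)^n\leq\left(\frac{6k^2\sqrt\sigma}\eta\right)^n\leq\left(\frac6{\sqrt\zeta}\right)^n\leq2^{-n}.
\]

Failure at $l$ depends only on the variables of the neighbors of $l$. It shares variables with fewer than $k^2$ other failure events. For large $C_0$, its probability is at most $e^{-c'k}\leq1/(ek^2)$, with $c'>0$ absolute. The local lemma gives an outcome with no failure.

For the algorithm, there are two cases. If $e^{-c'k}\leq1/(2N)$, a single draw succeeds with probability at least $1/2$. Otherwise, $k=O(\log N)$, and conditions (a) and (b) can be tested in polynomial time by listing all subsets of each neighborhood. Resampling then succeeds within $2N$ steps with probability at least $1/2$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{hdc} U. A. Khan, S. Kar, and J. M. F. Moura, ``Higher dimensional consensus: Learning in large-scale networks,'' \emph{IEEE Trans. Signal Process.}, vol. 58, no. 5, 2010; arXiv:0904.1840.
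\bibitem{diloc} U. A. Khan, S. Kar, and J. M. F. Moura, ``Distributed sensor localization in random environments using minimal number of anchor nodes,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 5, 2009.
\bibitem{aspnes} J. Aspnes \emph{et al.}, ``A theory of network localization,'' \emph{IEEE Trans. Mobile Comput.}, vol. 5, no. 12, 2006.
\bibitem{lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 10, 2016.
\bibitem{diao} Y. Diao, Z. Lin, and M. Fu, ``A barycentric coordinate based distributed localization algorithm for sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol. 62, no. 18, 2014.
\bibitem{gortler} S. J. Gortler, C. Gotsman, L. Liu, and D. P. Thurston, ``On affine rigidity,'' \emph{J. Comput. Geom.}, vol. 4, no. 1, 2013; arXiv:1011.5553.
\bibitem{fisher} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, 1958.
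\bibitem{kar} S. Kar, S. Aldosari, and J. M. F. Moura, ``Topology for distributed inference on graphs,'' \emph{IEEE Trans. Signal Process.}, vol. 56, no. 6, 2008.
\bibitem{zha} H. Zha and Z. Zhang, ``Spectral properties of the alignment matrices in manifold learning,'' \emph{SIAM Rev.}, vol. 51, no. 3, 2009.
\bibitem{cohen} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' in \emph{Proc. APPROX/RANDOM}, 2016.
\bibitem{sipser} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, 1996.
\bibitem{arrow} K. J. Arrow, L. Hurwicz, and H. Uzawa, \emph{Studies in Linear and Non-Linear Programming}. Stanford Univ. Press, 1958.
\bibitem{alon} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. Wiley, 2016.
\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, no. 3, 1988.
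\bibitem{moser} R. A. Moser and G. Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol. 57, no. 2, 2010.
\bibitem{friedman} J. Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol. 195, no. 910, 2008.
\bibitem{wormald} N. C. Wormald, ``Models of random regular graphs,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1999.
\end{thebibliography}
\end{document}
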